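# Fluctuations of order $N^{2/3}$ in a noisy El Farol problem with weakly biased one-week predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the El Farol bar problem when predictors are random tables of the exact attendances of the last $m$ weeks, and a fixed, arbitrarily small fraction of the $N$ customers toss coins. For $m\ge2$ the attendance fluctuates on the scale $\sqrt N$. For $m=1$ and a small nonzero bias in an explicit range, we solve the dynamics up to stretched exponential times. The attendance splits into two peaks, whose distance relaxes along an explicit curve to an explicit multiple of $N^{2/3}$. For two unbiased one-week predictors per customer we prove a lower bound of the same order, over horizons between $N^{2/3}$ and $N^{4/5}$.

## Introduction

In Arthur's El Farol problem [1], $N$ customers decide every week whether to visit a bar with $L$ seats. Each holds a few predictors of the next attendance and follows the one that has worked best.

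Challet, Marsili and Ottino [2] formalized the problem and considered two ensembles of predictors. The first contains all functions of the last $m$ attendances. A uniformly drawn function advises going with probability about $L/N$, so they attributed the convergence of the attendance to the law of large numbers. The second ensemble only remembers whether each week was crowded. It leads to a Minority Game [3], whose fluctuations they analyzed with the replica method.

Here we ask how large the fluctuations are in the first ensemble. In a Minority Game they are governed by the number of histories per player [4], and the statistical mechanics solutions, including those for true histories [5,6], start from a prescribed set of $2^m$ binary histories. With exact attendances the fluctuations decide how many histories are visited, and the number of visited histories decides the fluctuations.

We show that for $m=1$ this feedback produces the scale $N^{2/3}$. Throughout, a fixed positive fraction of the customers act at random. With a weak bias we obtain the limiting distribution and the whole transient, for times up to $\exp(N^{1/200})$. With two unbiased predictors per customer we obtain a lower bound over a shorter horizon. For $m=2$ the variance is of order $N$, and for $m\ge3$ it is asymptotically that of coin tossing.

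The closest earlier idea is due to Manuca, Li, Riolo and Savit [7]. They observed that in a crowded Minority Game, successive occurrences of one history produce alternately small and large deviations. That alternation is our starting point. What is new is that the large deviations are themselves histories, so they create a moving front. The front loosely resembles those of one-dimensional aggregation models [8].

Work that keeps numerical attendances has used other predictors. It includes simulations with small pools [9,10], a comparison with mixed Nash equilibria [11], and fixed points for linear predictors [12]. Ref. [10] reports an empirical nontrivial power of $N$ under a different learning rule. We know of no earlier determination of the fluctuations for random tables of exact attendances.

## The El Farol problem with exact attendances

### Predictors and scores

Fix $m\ge1$, $S\ge2$ and $\varepsilon\in(0,1)$, and let $L$ be non-integer. The history in week $t\ge1$ is
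$$\mu(t)=(A(t-m),\dots,A(t-1))\in\{0,\dots,N\}^m,$$
where $A$ is the attendance. The initial history is arbitrary and deterministic.

There are $n=N-\lceil\varepsilon N\rceil$ inductive customers. Predictor $s\le S$ of customer $i$ prescribes the action $a_{i,s}^\mu\in\{0,1\}$ at history $\mu$, where $1$ means going. These entries are independent with mean $p$, and $p$ tends to a limit in $(0,1)$. Predictors drawn uniformly from all functions $\{0,\dots,N\}^m\to\{0,\dots,N\}$ give $p=\lceil L\rceil/(N+1)$, hence $|Np-L|<1$.

The other $N-n$ customers are the zero-intelligence agents of Ref. [2]. Each week they go independently with probability $p$.

Scores start at zero. As in the formalization of Ref. [2], a predictor earns a point whenever its advice was right. Customers use their best predictor, with ties going to the lowest index.

Let $D^\mu(t)$ be the number of crowded weeks minus the number of uncrowded weeks, among those before $t$ with history $\mu$. Up to a common term, the score of a predictor is $-a_{i,s}\cdot D(t)$. Put
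$$s_i(D)=\arg\min_s\,a_{i,s}\cdot D,\qquad F^\mu(D)=\sum_{i\le n}a^\mu_{i,s_i(D)}.$$
Then
$$A(t)=F^{\mu(t)}(D(t))+B(t),\tag{1}$$
where the $B(t)$ are independent $\mathrm{Bin}(N-n,p)$ variables.

### Behavior of the attendance

"With high probability" (w.h.p.) refers to $N\to\infty$. The first result confirms the law of large numbers at all times, and shows that only $m=1$ can have an anomalous exponent.

**Theorem 1.** *For every $\delta>0$ there is $C_\delta$ such that, w.h.p. over the predictors, for all $t>m$,*
$$\Big|\,\mathbb E\big[(A(t)-Np)^2\mid\text{predictors}\big]-Np(1-p)\Big|\le\delta N+C_\delta N^{2-m/2}.$$

Now let $m=1$. Let $O(t)$ be the set of values occurring an odd number of times among $A(0),\dots,A(t-2)$, and let $K(t)=|O(t)|$. Thus $O(t)$ is the set on which $D(t)$ is odd.

For independent $\mathrm{Bin}(K,p)$ variables $Y_1,\dots,Y_S$, define
$$x(K)=n\Big(p-\frac1K\,\mathbb E\min_sY_s\Big),\qquad x(0)=0.$$
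Let $\gamma_S$ be the expected maximum of $S$ independent standard Gaussians, so that $\gamma_2=1/\sqrt\pi$. The basic scale is
$$P=\Big(\frac{\gamma_S\sqrt{p(1-p)}\;n}{4}\Big)^{2/3}.$$
A binomial variable can be coupled to the Gaussian of the same mean and variance at bounded expected distance [13]. Hence
$$x(K)=\bar x(K)\big(1+O(K^{-1/2})\big),\qquad \bar x(K)=4P\,(K/P)^{-1/2}.\tag{2}$$
For bounded $K\ge1$, $x(K)$ is of order $N$. Finally, for $0\le k<1$ put
$$r_0(k)=-\frac{\log(1-k^{3/2})}{k^{3/2}},\quad r_0(0)=1,\qquad \tau(k)=\int_0^k\big(1+2r_0(z)\big)\,dz.$$
Expanding the logarithm gives
$$\tau(1)=1+4\sum_{j\ge1}\frac1{j(3j-1)}=1+6\log3-\frac{2\pi}{\sqrt3}=3.96\ldots$$
We extend $\tau^{-1}$ by the value $1$ beyond $\tau(1)$. Our main result is the following.

**Theorem 2.** *Let $m=1$, $(Np-L)/P\to\beta\in(0,4)$ and $T_N=\exp(N^{1/200})$. W.h.p., for every $t\le T_N$,*
$$\big|A(t)-Np+x(K(t))\,\mathbf 1\{A(t-1)\in O(t)\}\big|\le N^{0.66}.\tag{3}$$
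*Moreover,*
$$\max_{t\le T_N}\big|K(t)/P-\tau^{-1}(t/P)\big|\to0\quad\text{in probability}.\tag{4}$$

Call week $t$ *low* if $A(t-1)\in O(t)$, and *high* otherwise. The number $K$ decreases by one in a low week and increases by one in a high week. So if $P\ll T\le T_N$, the weeks $4P\le t\le T$ are asymptotically shared equally between two peaks, at $Np$ and $Np-4P$. Averaging over these weeks,
$$\langle A\rangle-L=(\beta-2+o(1))P,\qquad \langle(A-L)^2\rangle=\big((\beta-2)^2+4+o(1)\big)P^2.$$
For $S=2$ the distance between the peaks is $(4p(1-p)n^2/\pi)^{1/3}$. It does not depend on $\beta$. For $\beta<2$, predictors biased toward going leave the bar underused on average. Exchanging going and staying covers $-4<\beta<0$.

If our $P$ is taken as the number of histories in the bias parameter $\gamma$ of Ref. [2], then for $S=2$ the condition $|\beta|<4$ reads $|\gamma|<(1-\varepsilon)/\sqrt\pi$. As $\varepsilon\to0$, this is the range in which that paper finds a symmetric phase.

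The anomaly is also present without bias, and in particular for uniformly drawn predictors.

**Theorem 3.** *Let $m=1$, $S=2$, $|Np-L|\le\sqrt N$ and $N^{2/3}\ll T\le N^{4/5}$. Fix $\delta>0$. W.h.p., at least $(\frac12-\delta)T$ of the first $T$ weeks have $|A(t)-L|\le N^{0.66}$, and at least $(\frac12-\delta)T$ have*
$$|A(t)-L|\ge(1-\delta)\big(2p(1-p)n^2/\pi\big)^{1/3}.$$

The idea behind Theorem 2 is simple. When $K$ grows by one, the lower peak moves by $|\bar x'(K)|=2(K/P)^{-3/2}$ into unvisited values. At most about half of the values it sweeps end up in $O$. The motion can therefore sustain itself only while $|\bar x'|/2>1$, that is, while $K<P$.

A proof must overcome two difficulties. The set $O(t)$ depends on the predictors, so $F^\mu(D(t))$ is not a sum of independent terms. Also, the peak might saturate its own neighborhood and stop early. The next two sections treat these points in turn.

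## Separating the dynamics from the disorder

Constants $c,C>0$ do not depend on $N$, and $N$ is always large. Decimal exponents are not optimized. Let $b$ be the mass function of $B(t)$. We use the standard bounds
$$b(y)\le \frac C{\sqrt N}e^{-c(y-(N-n)p)^2/N},\qquad \sum_y|b(y+1)-b(y)|\le\frac C{\sqrt N},$$
and $|\hat b(\omega)|\le e^{-cN\omega^2}$ for its Fourier transform on $[-\pi,\pi]$. We also use two published facts.

* The mass function of a sum of independent Bernoulli variables of total variance $v$ is within $C/v$ of the Gaussian density with the same mean and variance [14].
* Uniform permutations of a fixed vector are negatively associated. So are unions of independent negatively associated families, and increasing functions of disjoint subfamilies. For such variables the probability that all exceed given levels (or all fall below them) is at most the product of the probabilities, and Hoeffding's inequality holds [15,16].

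### The sets that can occur

Let $m=1$. We consider either the game itself, or the *parity process* obtained by replacing $D(t)$ in Eq. (1) with the indicator of $O(t)$. We write $F^\nu(O)$ for $F^\nu(\mathbf 1_O)$.

Let the weeks take place at the jumps of a Poisson clock of rate one. At clock time $u$, given the predictors and the past, the next attendance has a law $g_u=b(\cdot-f_u)$ with $f_u\in\{0,\dots,n\}$. Put
$$\Lambda_u(y)=\int_0^ug_v(y)\,dv.$$
By the random time change representation of Markov chains [17, Ch. 6, §4], we may construct the process so that the number of weeks with attendance $y$ up to time $u$ is $\Pi_y(\Lambda_u(y))$. Here the $\Pi_y$ are independent unit Poisson processes, independent of the predictors.

Using $\Lambda_u$ for decoupling is in the spirit of the soft local times of Popov and Teixeira [18]. In our setting $\Lambda_u$ is so smooth that a union bound over all its possible shapes is affordable.

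Set $\bar u=2T_N$, $M=N^{0.315}$ and $Z=\{y\in\mathbb Z:|y-Np|\le N^{0.8}\}$. Let $\mathcal L$ consist of all functions $\sum_f\lambda_f\,b(\cdot-f)$ with $\lambda_f\ge0$ and $\sum_f\lambda_f\le\bar u$. It contains $\Lambda_u$ for $u\le\bar u$. Define
$$O[\Lambda]=\{y\in Z:\Pi_y(\Lambda(y))\text{ is odd}\},\qquad \bar K(\Lambda,I)=\frac12\sum_{y\in I}\big(1-e^{-2\Lambda(y)}\big).$$

**Lemma 1.** *There is a family $\mathcal O$ of at most $e^M$ subsets of $\{0,\dots,N\}$, depending only on the $\Pi_y$, such that w.h.p. the following hold for all $\Lambda\in\mathcal L$.*

*(i) Every set differing from $O[\Lambda]$ in at most $N^{0.31}$ points belongs to $\mathcal O$.*

*(ii) For every interval $I\subset Z$,*
$$\big|\,|O[\Lambda]\cap I|-\bar K(\Lambda,I)\big|\le C\big(\sqrt{M\bar K(\Lambda,I)}+M\big).$$

*Proof.* Fourier inversion extends $b$ to the real line, with $|b^{(j)}|\le(Cj/N)^{j/2}$ for $j\ge1$. Split $Z$ into $O(N^{0.3})$ blocks of length at most $\sqrt N$. On each block, expand $\Lambda$ in the variable $y/\sqrt N$. The Taylor coefficient and the remainder of order $j$ are both at most $\bar u(C/j)^{j/2}$. For $j=\lceil N^{1/200}\rceil$ the remainder is below $N^{-3}$.

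Round the lower coefficients to multiples of $N^{-4}$. There are at most $\exp(CN^{0.01})$ outcomes per block. Choosing one function for each overall outcome gives a deterministic net of $\mathcal L$, of size $\exp(CN^{0.31})$ and uniform accuracy $N^{-2}$ on $Z$.

Fix $\Lambda$ in the net, and count the $y\in Z$ for which $\Pi_y$ has a point within $N^{-2}$ of $\Lambda(y)$. This is a sum of independent indicators with mean at most one, so it reaches an integer $j$ with probability at most $1/j!$. W.h.p. it is at most $N^{0.311}$ throughout the net. Then every $O[\Lambda]$ is within $N^{0.311}$ points of the set given by its representative.

Let $\mathcal O$ contain all sets within $2N^{0.311}$ points of a set given by the net. It has at most $e^M$ members, and (i) follows.

For fixed $\Lambda$, $|O[\Lambda]\cap I|$ is a sum of independent indicators with mean $\bar K(\Lambda,I)$. Bernstein's inequality gives (ii) with failure probability $2e^{-2M}$. Take a union bound over the net and the intervals. Passing to a general $\Lambda$ changes the count by at most $N^{0.311}$ and the mean by at most one. ∎

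### The response of the customers

Since $\mathcal O$ is independent of the predictors, we can control the response to all its members at once. Let $\varphi$ be the centered Gaussian density of variance $Np(1-p)$.

**Lemma 2.** *Under the assumptions of Theorem 2, w.h.p. the following hold for all $O\in\mathcal O$, with $K=|O|$.*

*(i) For all $\nu$, $\;|F^\nu(O)-np+x(K)\mathbf 1_O(\nu)|\le\frac12N^{0.66}$.*

*(ii) Suppose $K\ge N^{0.4}$, and let $g=b(\cdot-f)$ with $f\in\{0,\dots,n\}$. Put*
$$X=Np-x(K),\qquad q=\sum_{\nu\in O}g(\nu),\qquad h(y)=\sum_\nu g(\nu)\,b(y-F^\nu(O)).$$
*Then for all integers $0\le y\le L$,*
$$|h(y)-q\,\varphi(y-X)|\le N^{-0.53}\,\mathbf 1\{|y-X|\le\sqrt N\log N\}+N^{-0.68}.$$

*Proof.* It suffices to bound the failure probability by $N^Ce^{-2M}$ for fixed $O$. Each $F^\nu=F^\nu(O)$ is a sum of $n$ independent Bernoulli variables. Its mean is $np$ if $\nu\notin O$. By symmetry among the points of $O$, its mean is $np-x(K)$ if $\nu\in O$. Hoeffding's inequality gives (i).

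For (ii), put $p_i=K^{-1}\min_s\sum_{\nu\in O}a^\nu_{i,s}$. Changing one of the $nSK$ relevant entries changes $\sum_ip_i$ and $\sum_i|p_i-p|$ by at most $1/K$. By the bounded differences inequality, both sums are within $C\sqrt{NM/K}$ of their means, outside an event of probability $4e^{-2M}$. Thus
$$\sum_ip_i=np-x(K)+O(N^{0.46}),\qquad \sum_i|p_i-p|=O(N^{0.8}).\tag{5}$$

Condition on all the sums $\sum_{\nu\in O}a^\nu_{i,s}$, and assume Eq. (5). The choices $s_i$ are now fixed. On $O$, the chosen tables are independent uniform permutations of fixed vectors. Outside $O$ their entries remain independent. So the $F^\nu$ are negatively associated, and for $\nu\in O$ each is a sum of independent Bernoulli variables with means $p_i$.

Call $\nu$ exceptional if $F^\nu$ is farther than $\frac12\sqrt N\log N$ from its unconditional mean. This has conditional probability at most $e^{-c\log^2N}$. The probability of $j$ exceptional values on the same side is therefore at most $1/j!$, and we may assume that there are $O(M)$ in all. They contribute $O(M/N)=o(N^{-0.68})$ to $h(y)$.

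The other $\nu\notin O$ contribute less than any power of $N$, because $y\le L\le Np-cP$. So do the other $\nu\in O$ when $|y-X|>\sqrt N\log N$. This proves (ii) for such $y$.

For the remaining $y$, consider $\sum_{\nu\in O}g(\nu)\mathbf 1\{F^\nu\le z\}$. By Hoeffding's inequality we may assume that, for all $z$, it is within $(M\sum_\nu g(\nu)^2)^{1/2}=O(N^{-0.09})$ of its conditional mean. Summation by parts puts $\sum_{\nu\in O}g(\nu)b(y-F^\nu)$ within $O(N^{-0.59})$ of its conditional mean.

That mean is $q$ times the mass at $y$ of a sum of $N$ independent Bernoulli variables. By Eq. (5), this sum has mean $X+O(N^{0.46})$ and variance $Np(1-p)+O(N^{0.8})$. Its mass at $y$ is therefore $\varphi(y-X)+O(N^{-0.54})$. ∎

## Motion of the lower peak

We prove Theorem 2 for the parity process, and identify that process with the game at the end.

Let $O_u$ be the set of values seen an odd number of times by clock time $u$, including $A(0)$. If $t$ weeks have been played, then $O_u=O(t+2)$. Put $K_u=|O_u|$ and $\bar K_u=\bar K(\Lambda_u,Z)$. The function $\bar K_u$ is continuous and nondecreasing, with
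$$\frac{d\bar K_u}{du}=\sum_{y\in Z}g_u(y)e^{-2\Lambda_u(y)}\le1.\tag{6}$$

### The first weeks and the balance equations

W.h.p. the number of weeks played by time $\bar u$ is $(2+o(1))T_N$. Also w.h.p., $|B(t)-(N-n)p|\le\frac12N^{0.66}$ for all $t\le3T_N$.

Choose $t_1=\lceil C_1N^{0.4}\rceil$, with $C_1\ge4$ so large that $x(K)\le\frac12N^{0.8}$ for $K\ge t_1/4$. Given the predictors and the attendances up to week $t-2$, week $t$ is low with probability at most $CK(t)/\sqrt N$. The expected number of low weeks up to $t_1$ is thus $O(N^{0.3})$. W.h.p. there are at most $N^{0.305}$ of them, and $K(t_1)>t_1/2$.

While $K\le t_1$, a downward step has probability below $1/3$, so $2^{-K}$ is a supermartingale. Starting from $\lfloor t_1/2\rfloor$, the chance of falling to $t_1/4$ before reaching $t_1$ is at most $2^{1-t_1/4}$. A union bound over starting times shows that w.h.p.
$$K(t)\ge t_1/4\qquad(t_1\le t\le3T_N).$$

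We claim that, up to time $\bar u$, attendances outside $Z$ occur only in low weeks $t\le t_1$. If this is true before week $t$, then $O(t)\in\mathcal O$ by Lemma 1(i). Lemma 2(i) then gives Eq. (3) for week $t$, which proves the claim for that week.

By induction, Eq. (3) holds throughout, and $O_u\in\mathcal O$ for all $u\le\bar u$. Lemma 1(ii) gives
$$|K_u-\bar K_u|\le N^{0.495}\qquad\text{whenever }u\le\bar u,\ \bar K_u\le2P.\tag{7}$$
This error is smaller than the width $\sqrt N$ of a peak, which will be essential.

Let $q_u,h_u,X_u$ be the quantities of Lemma 2(ii) for $O_u$ and $g_u$. Let $J_u$ indicate that the next week is low, and put
$$Q_u=\int_0^uq_v\,dv,\qquad W_u=\int_0^uJ_v\,dv.$$
Given the predictors, the processes $K_u$, $J_u$ and $g_u(y)$ have drifts $1-2q_u$, $q_u-J_u$ and $h_u(y)-g_u(y)$. They jump at rate at most one, by at most $1$, $1$ and $C/\sqrt N$ respectively. The exponential inequality for martingales with bounded jumps gives, w.h.p., for all $u\le10P$ and all $y$,
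$$K_u=u-2Q_u+O(N^{0.34}),\qquad W_u=Q_u+O(N^{0.34}),\tag{8}$$
$$\Lambda_u(y)=\int_0^uh_v(y)\,dv+O(N^{-0.16}).\tag{9}$$
Finally, w.h.p. at least $t_1$ weeks have been played by time $u_0=2t_1$, so Lemma 2(ii) applies from then on. The rest of the argument is deterministic, on the intersection of these events.

### The peak cannot move too fast or too far

Fix $0<k<k'\le2$. Suppose that $\bar K$ reaches $kP$ at time $u$ and $k'P$ at time $u'\le\bar u$, and put $W=W_{u'}-W_u$.

Let $I_0$ be the set of integers within $2N^{0.66}$ of $Np$. Let $I$ be the set of integers within that distance of $[Np-\bar x(kP),\,Np-\bar x(k'P)]$. By strict convexity of $\bar x$, for large $N$,
$$|I|\le2k^{-3/2}(k'-k)P.$$

For $u\le v\le u'$, Lemma 2(i) and Eqs. (2) and (7) show that $g_v$ is carried by $I$ if $J_v=1$, and by $I_0$ otherwise, up to a mass $e^{-cN^{0.32}}$. This mass is negligible even after integration up to $\bar u$. The points of $I_0$ contribute $o(P)$ to $\bar K$. Jensen's inequality on $I$ gives
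$$(k'-k)P\le\tfrac12|I|\big(1-e^{-2W/|I|}\big)+o(P).$$
The first term on the right increases with $|I|$, so
$$k^{3/2}\le1-\exp\Big(-\frac{k^{3/2}W}{(k'-k)P}\Big)+o(1).\tag{10}$$
For $k>1$ this is impossible. Hence
$$\bar K_{\bar u}\le(1+o(1))P.\tag{11}$$

For $k<1$, Eq. (10) says that $W\ge(r_0(k)-o(1))(k'-k)P$. If $u'\le10P$, Eqs. (7) and (8) give $u'-u=(k'-k)P+2W+o(P)$. Summing over a fine partition, we conclude that $\bar K$ cannot reach $kP$ before time $(\tau(k)-o(1))P$, for each fixed $k<1$.

### The peak does not stop early

We now prove the matching upper bound on this time. Fix $k_*\in(0,1)$ and $\rho\in(0,1)$. Put $r=r_0+\rho$ and $\psi(z)=(1-e^{-z})/z$, with $\psi(0)=1$. The expression $z\,\psi(zk^{3/2})$ increases strictly with $z$ and equals one at $z=r_0(k)$. So there is $\delta>0$ with
$$r(k)\ge r(k)\,\psi\big(r(k)k^{3/2}\big)\ge1+3\delta\qquad(0\le k\le k_*).\tag{12}$$

We shall choose a small constant $\kappa$, and then a small constant $\eta$. The constants $c,C$ below may depend on $k_*$ and $\rho$, but not on $\kappa$ or $\eta$. The constant $C_\kappa$ may also depend on $\kappa$.

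Let $u_j=u_0+j\eta\sqrt N$ and $k_j=\bar K_{u_j}/P$. Write $\Delta_j$ for the increment over $[u_j,u_{j+1}]$. We prove by induction that, as long as $k_j\le k_*$ and $u_{j+1}\le10P$,
$$\Delta_jQ\le r(k_j)\,\Delta_j\bar K.\tag{13}$$
All error terms are uniform in $j$. By Eqs. (7) and (8),
$$\Delta_j\bar K+2\Delta_jQ=(\eta+o(1))\sqrt N.\tag{14}$$

*Consequences of the induction hypothesis.* Assume Eq. (13) for all $i<j$. Then $\Delta_i\bar K\ge c\eta\sqrt N$ for those $i$. So during $[u_0,u_{j+1}]$, $\bar K$ spends at most $C(l+\eta\sqrt N)$ time in any interval of length $l$.

Put $\bar X(K)=Np-\bar x(K)$, so that $\bar X'(K)=2(K/P)^{-3/2}$. By Eqs. (2) and (7),
$$X_v=\bar X(\tilde K_v)\quad\text{for some }\tilde K_v>0\text{ with }|\tilde K_v-\bar K_v|\le2N^{0.495}.$$
Therefore the time that $X_v$ spends in an interval of length $l$, during $[u_0,u_{j+1}]$, is at most
$$C\big((k_j^{3/2}+o(1))\,l+\eta\sqrt N\big).\tag{15}$$

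Insert Lemma 2(ii) into Eq. (9). By Eq. (15), its first error term integrates to $O(N^{-0.03}\log N)$. Its second integrates to $O(N^{2/3-0.68})$. Times before $u_0$ contribute $O(N^{-0.1})$. Thus, for $y\le L$ and $u_0\le u\le u_{j+1}$,
$$\Lambda_u(y)=\int_{u_0}^u\varphi(y-X_v)\,dQ_v+O(N^{-0.01}).\tag{16}$$

It is now enough to show that
$$r(k_j)\,\Delta_j\bar K\ge(1+\delta)\,\Delta_jQ-o(\sqrt N).\tag{17}$$
Indeed, if Eq. (13) failed, Eq. (14) would give $\Delta_jQ\ge\eta\sqrt N/4$, while Eq. (17) would give $\delta\,\Delta_jQ\le o(\sqrt N)$.

*The case $k_j\le\kappa$.* Apply Eq. (15) to intervals of length $\sqrt N$ and sum in Eq. (16). This gives
$$\Lambda_{u_{j+1}}(y)\le C(\kappa^{3/2}+\eta)+o(1)\qquad(y\le L).$$
Because $\beta<4$, the law $g_v$ has mass $1-o(1)$ on $Z\cap[0,L]$ whenever $J_v=1$ and $v\ge u_0$. So Eq. (6) gives
$$\Delta_j\bar K\ge\big(1-C(\kappa^{3/2}+\eta)-o(1)\big)\Delta_jW.$$
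For small $\kappa$ and $\eta$, Eqs. (8) and (12) yield Eq. (17).

*The case $k_j>\kappa$.* Put $X=\bar X(\bar K_{u_j})$ and $\theta=\frac12r(k_j)k_j^{3/2}$. Let $I$ be the set of integers within $\sqrt N\log N$ of $X$. Then $I\subset Z\cap[0,L]$.

For $y\in I$, times with $\bar K_v<\bar K_{u_j}-2\sqrt N\log N$ contribute $o(1)$ to Eq. (16), since they have $X_v\le X-3\sqrt N\log N$. On the time intervals containing the remaining times, we have $k_i=k_j+o(1)$ and $X_v=\bar X(\bar K_v)+o(\sqrt N)$.

For such an interval with $i<j$, the displacement $\Delta_i\bar X(\bar K)$ lies between $c\eta\sqrt N$ and $C_\kappa\eta\sqrt N$, and Eq. (13) becomes
$$\Delta_iQ\le(\theta+o(1))\,\Delta_i\bar X(\bar K).$$
The integral in Eq. (16) is thus bounded by a Riemann sum. The total variation of $\varphi$ is $O(N^{-1/2})$, and interval $j$ itself contributes at most $C\eta$. With $\Phi(z)=\int_{-\infty}^z\varphi$, we get
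$$\Lambda_{u_{j+1}}(y)\le\theta\,\Phi(X-y)+C_\kappa\eta+o(1)\qquad(y\in I).$$

During interval $j$ we have $\sum_y|\varphi(y-X_v)-\varphi(y-X)|\le C_\kappa\eta+o(1)$. Also $|I|N^{-0.01}=o(\sqrt N)$. Hence Eqs. (6) and (16) give
$$\begin{aligned}\Delta_j\bar K&\ge\sum_{y\in I}e^{-2\Lambda_{u_{j+1}}(y)}\,\Delta_j\Lambda(y)\\&\ge\Big(\int\varphi(z)e^{-2\theta\Phi(z)}dz-C_\kappa\eta\Big)\Delta_jQ-o(\sqrt N).\end{aligned}$$
The integral equals $\psi(2\theta)$. For small $\eta$, Eq. (12) yields Eq. (17). This completes the induction.

Summing Eq. (13), and using Eqs. (7) and (8), gives
$$u_j\le(\tau(k_j)+2\rho+o(1))P.$$
Since $\tau<4$, the restriction $u_{j+1}\le10P$ does not intervene before $k_j$ exceeds $k_*$. As $\rho$ and $k_*$ are arbitrary, $\bar K$ reaches $kP$ at time $(\tau(k)+o(1))P$ for every $k<1$.

The number of weeks played by time $u\le10P$ is $u+o(P)$, uniformly, w.h.p. Together with the monotonicity of $\bar K$ and Eqs. (7) and (11), this proves Eq. (4) for the parity process.

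### Return to the game

Run the game and the parity process with the same predictors and the same $B(t)$. Suppose that they agree before week $t$ and that $D(t)=\mathbf 1_{O(t)}$, as is true for $t=1$. Then they agree in week $t$.

If the week is high, Eq. (3) and $\beta>0$ give $A(t)>L$, so $D^{\mu(t)}$ changes from $0$ to $1$. If it is low, Eqs. (2), (7) and (11) give $x(K(t))\ge(4-o(1))P$. Since $\beta<4$, we have $A(t)<L$, so $D^{\mu(t)}$ changes from $1$ to $0$.

In both cases $D(t+1)=\mathbf 1_{O(t+1)}$. The two processes therefore coincide up to $T_N$, and Theorem 2 is proved. ∎

## Unbiased predictors

Without bias, $D^\nu$ can have either sign, and there are two moving peaks. Lemma 1 still controls parities, but it says nothing about signs. We prove Theorem 3 by replacing Lemma 2 with a mean square estimate. Put $P'=2^{2/3}P$, so that
$$\bar x(kP')=2P'k^{-1/2},\qquad 2P'=(2p(1-p)n^2/\pi)^{1/3}.$$

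*The mean response.* Fix an integer vector $D$, with Euclidean norm $\|D\|$, and let $\xi=a_{1,1}-a_{1,2}$. By the symmetry of $\xi$,
$$\mathbb EF^\nu(D)=np-R^\nu,\qquad R^\nu=\tfrac n2\,\mathbb E[\xi^\nu\operatorname{sgn}(\xi\cdot D)].$$
This $R^\nu$ vanishes if $D^\nu=0$. If $d=|D^\nu|\ge1$, it has the sign of $D^\nu$, and
$$|R^\nu|\ge np(1-p)\Pr(|V|<d),\qquad V=\sum_{\mu\ne\nu}\xi^\mu D^\mu.$$
Now $V$ is the difference of two independent copies of a variable that lies within $\|D\|$ of its mean with probability at least $3/4$. Cover that range with at most $3\|D\|/d$ half-open intervals of length $d$. Cauchy–Schwarz bounds from below the chance that both copies fall in the same interval, and gives
$$|R^\nu|\ge cN|D^\nu|/\|D\|.\tag{18}$$

Let $K_1$ count the coordinates with $|D^\nu|=1$, and let $G=\sum_{|D^\nu|\ge2}(D^\nu)^2$. Split $\xi\cdot D=V_1+V_2$ accordingly. If $|D^\nu|=1$, symmetry gives $|R^\nu|=n\,\mathbb E[V_1\operatorname{sgn}(V_1+V_2)]/(2K_1)$. The quantity averaged differs from $|V_1|$ by at most $2|V_2|$, and $n\,\mathbb E|V_1|/(2K_1)=x(K_1)$. Hence
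$$\big||R^\nu|-x(K_1)\big|\le n\sqrt G/K_1\qquad(|D^\nu|=1).\tag{19}$$

*The errors.* There are at most $\exp(CN^{2/3}\log N)$ integer vectors with $\|D\|^2\le3P'$. For a unit vector $w$, the variable $\sum_\nu w_\nu(a^\nu_{i,s_i(D)}-p)$ is sub-Gaussian with a universal constant, because it equals one of two such variables. These variables are independent over $i$.

Take a union bound over $D$, over intervals $I$ of length $\sqrt N$, and over a $\frac12$-net of unit vectors supported on $I$, of size at most $5^{|I|}$. W.h.p., for all these $D$ and $I$,
$$\sum_{\nu\in I}\big(F^\nu(D)-np+R^\nu(D)\big)^2\le CN^{5/3}\log N.$$

Fix such predictors, and put $e_t=A(t)-L+R^{\mu(t)}(D(t))$. For $t\ge2$, given the weeks up to $t-2$, the history $\mu(t)$ has a law $b(\cdot-f)$ and $D(t)$ has two possible values. Therefore
$$\mathbb E\big[e_t^2\,\mathbf 1\{\|D(t)\|^2\le3P'\}\big]\le CN^{7/6}\log N.$$
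For $t=1$ the bound $CN^{5/3}\log N$ suffices. Let $t_*$ be the first $t$ with $\|D(t)\|^2>3P'$, or $T+1$ if that is smaller. Since $T\le N^{4/5}$, Markov's inequality gives, w.h.p.,
$$\sum_{t<t_*}e_t^2\le N^{1.97}.\tag{20}$$

By Eq. (18), a week that raises $|D^{\mu(t)}|$ from $d\ge1$ to $d+1$ has $|e_t|\ge cdN^{2/3}$. It increases $G$ by at most $4d^2$, and no other week increases $G$. By Eq. (20), both $G$ and the number of such weeks are $O(N^{0.64})$ up to $t_*$.

Every week with $|D^{\mu(t)}|\ge2$ either is such a week or undoes one. So all but $O(N^{0.65})$ weeks before $t_*$ satisfy
$$|D^{\mu(t)}(t)|\le1\quad\text{and}\quad|e_t|\le N^{0.66}.\tag{21}$$
Moreover, $K$, $K_1$ and $\|D\|^2$ differ by at most $G=o(P)$.

*The peaks stop.* Fix $1<k<k'<2$, and suppose that $K$ reaches $k'P'$ by time $t_*$. Consider the first time it does so, and the last earlier time with $K\le kP'$. By Eqs. (19) and (21), all but $o(P)$ of the attendances in between lie in three intervals. One surrounds $L$, and the other two are swept by $L\pm\bar x(K)$. Their total length is $4P'(k^{-1/2}-k'^{-1/2})+o(P)$.

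By Lemma 1(ii), the set $O$ contains at most half of their points, up to $o(P)$. Hence
$$(k'-k)P'\le2P'(k^{-1/2}-k'^{-1/2})+o(P)\le k^{-3/2}(k'-k)P'+o(P),$$
which is false. Thus $K\le(1+o(1))P'$ throughout, and $t_*=T+1$.

Exactly $(T-K(T+1))/2=T/2-o(T)$ weeks have $D^{\mu(t)}$ odd. Discard the $o(T)$ weeks violating Eq. (21). Those with $D^{\mu(t)}=0$ have $|A(t)-L|\le N^{0.66}$.

Those with $|D^{\mu(t)}|=1$ have $|A(t)-L|\ge(2-o(1))P'$. This follows from Eq. (18) if $K_1$ is below a small multiple of $P'$, and from Eqs. (2) and (19) otherwise. Theorem 3 is proved. ∎

## Arbitrary memory

It remains to prove Theorem 1. Condition on the game before week $t-m$. A predictor that trails its owner's best by more than $m$ points cannot be used in week $t$. So the past affects the choices of week $t$ only through $\mu(t-m)$ and the score gaps truncated at $m+1$. These data have at most $e^{CN}$ possible values, whatever $t$ is. We fix one value deterministically, and take a union bound at the end.

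Each candidate $\mu$ for $\mu(t)$ determines the intervening attendances and the histories $\mu(t-m),\dots,\mu(t-1)$. Call these histories its parents. The choices of week $t$ are functions of the table entries at the parents. Let $F^\mu$ be the resulting number of inductive customers who go, and put
$$\zeta^\mu=\big((F^\mu-np)^2-np(1-p)\big)/N.$$
By Eq. (1), the difference to be bounded in Theorem 1 is $N\,\mathbb E[\zeta^{\mu(t)}\mid\text{predictors}]$.

A candidate that is its own parent is a periodic continuation of $\mu(t-m)$, so there are at most $m$ of them. Each has conditional probability at most $(C/\sqrt N)^m$. Together they contribute $O(N^{1-m/2})$ to the mean of $\zeta^{\mu(t)}$.

Form a graph on the remaining candidates by joining each to those of its parents that remain. Every subgraph on $v$ vertices has at most $mv$ edges, so the graph can be colored with $2m+1$ colors. Fix a color, and condition on all table entries at histories not of that color. The $F^\mu$ of that color are then independent $\mathrm{Bin}(n,p)$ variables. So the corresponding $\zeta^\mu$ are independent, centered and uniformly subexponential.

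Write $\mu=(w,y)$, where $y$ is the last coordinate, and put
$$V_w=\max_{f\in\{0,\dots,n\}}\Big|\sum_{y:\,(w,y)\text{ has this color}}b(y-f)\,\zeta^{(w,y)}\Big|.$$
Fix $\delta\in(0,1)$. Bernstein's inequality gives
$$\Pr(V_w>z)\le2(N+1)e^{-2c\delta z\sqrt N}\qquad(z\ge\delta).$$
The $V_w$ are independent and polynomially many. Therefore
$$\mathbb E\exp\Big(c\delta\sqrt N\sum_w(V_w-\delta)_+\Big)\le2.$$
For large $C'$, Markov's inequality beats the union over the $e^{CN}$ values and the colors. W.h.p., all of them satisfy $\sum_w(V_w-\delta)_+\le C'\sqrt N/\delta$.

Given the predictors and the past, each prefix $w$ has probability at most $(C/\sqrt N)^{m-1}$. Given also $w$, the last coordinate has a law $b(\cdot-f)$. So the conditional mean of $\zeta^{\mu(t)}$ is at most
$$C\big(\delta+N^{1-m/2}/\delta\big)$$
in absolute value. Averaging over the past and rescaling $\delta$ proves Theorem 1. ∎

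## Conclusions

With a positive fraction of coin tossers, unbiased random tables of exact attendances do bring $A/N$ to $L/N$, as argued in Ref. [2]. With a memory of three weeks or more they also reproduce the variance of coin tossing. With a memory of one week and a weak bias, the game selects about $P\propto N^{2/3}$ histories on which to rank its predictors. Over the times covered by Theorem 2, the mean square deviation from $L$ then exceeds the variance of coin tossing by a factor of order $N^{1/3}$.

Several cases are left open. Without bias we expect the constant in Theorem 3 to be sharp, but our upper bound on the mean square deviation is only the $O(N^{3/2})$ of Theorem 1. We have not treated $|\beta|\ge4$, and Theorem 2 makes no claim about the limit of infinite time at fixed $N$. The proofs also need $\varepsilon>0$, although the scale $P$ depends on $\varepsilon$ only through the number of inductive customers.

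## References

[1] W. B. Arthur, Amer. Econ. Rev. **84**, 406 (1994).

[2] D. Challet, M. Marsili and G. Ottino, *Shedding light on El Farol*, Physica A **332**, 469 (2004); cond-mat/0306445.

[3] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[4] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[5] D. Challet and M. Marsili, *Relevance of memory in Minority Games*, cond-mat/0004196.

[6] A. C. C. Coolen, *Generating functional analysis of Minority Games with real market histories*, cond-mat/0410335.

[7] R. Manuca, Y. Li, R. Riolo and R. Savit, *The structure of adaptive competition in minority games*, adap-org/9811005.

[8] A. Dembo and L.-C. Tsai, *Criticality of a randomly-driven front*, arXiv:1705.10017.

[9] N. F. Johnson, S. Jarvis, R. Jonson, P. Cheung, Y. R. Kwong and P. M. Hui, Physica A **258**, 230 (1998).

[10] H. Luş, C. O. Aydın, S. Keten, H. İ. Ünsal and A. R. Atılgan, *El Farol revisited*, cond-mat/0408488.

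[11] E. Zambrano, J. Public Econ. Theory **6**, 375 (2004).

[12] R. E. Cohen and J. G. Restrepo, *The impact of meta-strategy on attendance dynamics in the El Farol bar problem*, arXiv:2306.07885.

[13] L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011), Ch. 4.

[14] J. Pitman, J. Combin. Theory Ser. A **77**, 279 (1997).

[15] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).

[16] D. Dubhashi and D. Ranjan, Random Structures Algorithms **13**, 99 (1998).

[17] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[18] S. Popov and A. Teixeira, J. Eur. Math. Soc. **17**, 2545 (2015).
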